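# The Dimension Cost of Multiple Inner Minima in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel problems with multiple inner minima are usually solved through a relaxed reformulation, whose KKT points can be found at dimension-free rates. We show that the original problem admits no such rate, even when its inner problem is well conditioned.

In our setting the outer variable lies in $\mathbb R^p$ and the inner variable lies in a compact convex set of arbitrary dimension. Both objectives have Lipschitz gradients and are convex in the inner variable. The outer objective is Lipschitz, and the inner objective grows with order $q\ge2$ away from its solution set.

For $q=2$, fixed problem constants and a small fixed accuracy, finding a Goldstein stationary point of the true hyper-objective takes $\widetilde\Theta(\sqrt p)$ gradient queries in the worst case. If the inner minimizer is unique, $O(\log p)$ queries suffice. The lower bound holds for all randomized algorithms, even when the hyper-objective is smooth and convex and the inner optimal value is known.

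For every $q\ge2$ and a smooth hyper-objective with initial gap $\Delta\le1$, we also determine the number of adaptive rounds needed to find an $\epsilon$-stationary point with polynomially many queries. It is $\widetilde\Theta(\Delta\,p^{q/4}\epsilon^{-q-2})$, provided that $\epsilon\lesssim\sqrt\Delta$ and that $p$ exceeds $\Delta/\epsilon^2$ by a logarithmic factor.

## 1 Introduction

Hyperparameter tuning, meta-learning and data reweighting all optimize one objective over the solutions of another. When the inner problem has several solutions, as it does for overparameterized models, the standard optimistic formulation is

$$
\min_{x\in\mathbb R^p}\ \varphi(x):=\min_{y\in\mathcal S_x}f(x,y),\qquad \mathcal S_x:=\operatorname*{arg\,min}_{y\in\mathcal Y}g(x,y). \tag{1}
$$

We call $\varphi$ the hyper-objective.

Sow, Ji, Guan and Liang [1] obtained finite-time guarantees for convex $g(x,\cdot)$ by relaxing the condition $y\in\mathcal S_x$ to $g(x,y)\le\tilde g^*(x)+\delta$. Here $\tilde g^*$ is a Tikhonov-smoothed inner value function. Their primal-dual method reaches approximate KKT points of this relaxation at a rate that does not involve the dimension. Later work obtained dimension-free rates for other reformulations [2, 3, 4].

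These results leave open the cost of solving (1) itself. Some growth of $g$ away from $\mathcal S_x$ is needed, since otherwise the problem can be intractable [5, 6]. Under a growth condition, the relaxed objective approximates $\varphi$ uniformly, again at a dimension-free cost. It is therefore natural to expect that a small enough $\delta$ gives a dimension-free guarantee for $\varphi$.

*This paper shows that the expectation is false for every first-order algorithm, and determines how much the multiplicity of inner minima costs.*

### 1.1 Our Contributions

All statements below concern smooth objectives that are convex in $y$, with inner growth of order $q\ge2$ (Assumption 1).

**A separation between unique and multiple inner minima.** Under quadratic growth and at a small fixed accuracy, Goldstein stationarity for $\varphi$ costs $\widetilde\Theta(\sqrt p)$ gradient queries. Uniqueness of the inner minimizer lowers this to $O(\log p)$. Without uniqueness, deterministic algorithms need at least $p-1$ queries. In the hard instances $\varphi$ is smooth and convex, $f$ is affine in $y$, and the inner optimal value is zero.

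**Tight adaptive complexity for every growth order.** Suppose that $\varphi$ is smooth and that $p$ exceeds $\Delta/\epsilon^2$ by a logarithmic factor. Algorithms with polynomially many queries need $\widetilde\Omega(\Delta p^{q/4}\epsilon^{-q-2})$ rounds, and this many rounds suffice up to logarithms. A unique inner minimizer saves a factor of at least $\widetilde\Omega(\sqrt p/\epsilon^2)$ for every $q$.

**A masking construction.** The main technical step is Lemma 6. It encodes a smooth function in the inner solution set. The function stays invisible wherever its value is small, until the algorithm has solved a long selection problem among the inner minima. The smoothness and growth constants of the instance remain bounded.

The lower bounds are the main contribution. The upper bounds combine known tools and track the dimension sharply. For the *total* number of queries, our bounds match only in $p$ and only for $q=2$.

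### 1.2 Related Works

**Guarantees for the hyper-objective.** Kwon et al. [7] and Chen, Xu and Zhang [5] obtain dimension-free rates with multiple inner minima. They assume Lipschitz Hessians and an error bound or PL condition for $g+\sigma f$, uniformly in small $\sigma$. That condition also makes the selection among inner minima well conditioned.

With an error bound on $g$ alone, Chen, Li and So [8] treat unconstrained inner problems by a zeroth-order method. Kornowski et al. [9] study strongly convex inner problems with linear constraints, and ask for dimension-free first-order rates in that setting.

**Randomized penalty methods.** The closest algorithmic work is by Yang, Jiang and Yue [10]. They show that a deterministic penalty iteration can converge to a nonstationary point. They correct it by evaluating penalty gradients at randomly perturbed points, bound the resulting bias through the uniform approximation error, and count outer iterations. Our estimator is theirs, combined with the Tikhonov term of [1]. Its inner cost matches the bound of [11] for simple bilevel problems. For nonsmooth $\varphi$ we use the outer loop of Cutkosky, Mehta and Orabona [12].

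**Lower bounds.** The bilevel lower bounds in [13, 14] concern the condition number of a strongly convex inner problem. The hardness results in [5, 6] concern zero-respecting methods and have no uniform growth constant. We know of no earlier lower bound that is polynomial in $p$ under quadratic growth with bounded constants.

Our proofs borrow three ideas:

- Hiding a direction in a flat band comes from optimization with erroneous oracles [15, 16, 17]. There the error is part of the model. Here the oracle is exact, and the inner problem has to produce the error.
- The inner chain is a smoothed Nemirovski function [18, 19].
- The outer chain uses random rotations and smooth gates in the spirit of [20, 21].

## 2 Problem Formulation

Write $g^*(x)=\min_{y\in\mathcal Y}g(x,y)$, and let $\Delta$ be a known upper bound on $\varphi(0)-\inf\varphi$. We collect the other problem constants in one number $L\ge1$.

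**Assumption 1.** The set $\mathcal Y\subset\mathbb R^d$ is compact and convex, and $\|y\|\le L$ on $\mathcal Y$. On $\mathbb R^p\times\mathcal Y$ the following hold.

1. $\nabla f$ and $\nabla g$ are $L$-Lipschitz, and $\|\nabla f\|\le L$.
2. $f(x,\cdot)$ and $g(x,\cdot)$ are convex.
3. For a fixed $q\ge2$, we have $g(x,y)-g^*(x)\ge \operatorname{dist}(y,\mathcal S_x)^q/L$.

**Assumption 2** (used only where stated). The function $\varphi$ has an $L$-Lipschitz gradient.

Under Assumption 2, a point $x$ is *$\epsilon$-stationary* if $\|\nabla\varphi(x)\|\le\epsilon$. For $q=2$, Assumption 1 alone makes $\varphi$ Lipschitz (Lemma 3). We then call $x$ *$(r,\epsilon)$-Goldstein stationary* if $\operatorname{dist}(0,\partial_r\varphi(x))\le\epsilon$. Here $\partial_r\varphi(x)$ is the convex hull of the Clarke subgradients at points within distance $r$ of $x$. Under Assumption 2, such a point is $(\epsilon+Lr)$-stationary.

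**Oracle model.** An algorithm knows $p,\mathcal Y,L,q$ and $\Delta$. A *query* at $(x,y)\in\mathbb R^p\times\mathcal Y$ returns the values and gradients of $f$ and $g$. A *round* is a batch of queries chosen using the answers from earlier rounds. Computation and randomization are unrestricted, and the output may be any point of $\mathbb R^p$. A lower bound on rounds is also a lower bound on queries.

The constants $c,C>0$ may change from line to line. In upper bounds they depend on $L$ and $q$, and in lower bounds only on $q$. Tildes hide logarithms of $p$, $1/\epsilon$ and $1/r$.

## 3 Perturbed Lagrangian Bilevel Optimizer (PLBO)

### 3.1 PLBO Algorithm

Choose a radius $r\in(0,1]$ and a bias level $\beta\in(0,1]$, and set

$$
\nu=\frac{\beta r}{\sqrt p},\qquad \lambda=L^2\nu^{1-q},\qquad \alpha=\frac\nu\lambda,\qquad \tilde g(x,y)=g(x,y)+\frac\alpha2\|y\|^2. \tag{2}
$$

The surrogate

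$$
F(x)=\min_{y\in\mathcal Y}\{f(x,y)+\lambda\tilde g(x,y)\}-\lambda\min_{y\in\mathcal Y}\tilde g(x,y)
$$

is within $O(\nu)$ of $\varphi$. Its gradient may be misleading at any given point. After averaging over a ball of radius $r$, the gradient error is $O(\nu\sqrt p/r)=O(\beta)$.

To estimate $\nabla F(x)$, we run restarted accelerated gradient descent on $\tilde g(x,\cdot)+f(x,\cdot)/\lambda$ and on $\tilde g(x,\cdot)$. We take enough steps that the respective outputs $\hat y$ and $\hat z$ are within $\beta/\lambda$ of the minimizers, and return

$$
D(x)=\nabla_xf(x,\hat y)+\lambda\big(\nabla_xg(x,\hat y)-\nabla_xg(x,\hat z)\big). \tag{3}
$$

Let $G$ be the bound on $\|D\|$ from Lemma 4. Below, each $\xi$ is a fresh uniform sample from the unit ball.

> **Algorithm 1 (PLBO).** Input: $r,\beta$ and integers $K,n$. Set $x_0=0$. For $k=0,\dots,K-1$, apply the chosen option.
>
> *Option I (smooth $\varphi$).* Set $x_{k+1}=x_k-\frac1{Ln}\sum_{j=1}^nD(x_k+r\xi_j)$, computing the $n$ terms in parallel.
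>
> *Option II (Lipschitz $\varphi$).* Set $x^0=x_k$ and $s^1=0$. For $j=1,\dots,n$:
> 1. Set $x^j=x^{j-1}+s^j$, and draw $\bar x^j$ uniformly from the segment $[x^{j-1},x^j]$.
> 2. Compute $D^j=D(\bar x^j+r\xi_j)$.
> 3. Let $s^{j+1}$ be the projection of $s^j-\frac{r}{Gn^{3/2}}D^j$ onto $\{\|s\|\le r/n\}$.
>
> Then set $x_{k+1}=x^n$.
>
> Output $x_k$ for a uniformly random $k\in\{0,\dots,K-1\}$.

### 3.2 Convergence Rate of PLBO

**Theorem 1.** *Suppose Assumption 1 holds, and let $r,\epsilon\in(0,1]$. With suitable parameters, PLBO achieves each of the following with probability at least $3/4$.*

*(a) If Assumption 2 holds and $\epsilon^2\le\Delta$, Option I finds an $\epsilon$-stationary point in*
$$\widetilde O\big(\Delta\,p^{q/4}\epsilon^{-q-2}\big)$$
*rounds. Each round has $\operatorname{poly}(p,1/\epsilon)$ queries, and only $O(\epsilon^{-2})$ queries when $q=2$.*

*(b) If $q=2$, Option II finds an $(r,\epsilon)$-Goldstein stationary point with*
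$$O\Big(\Big(1+\frac\Delta r\Big)\frac{\sqrt p}{r\epsilon^4}\log\frac{2p}{r\epsilon}\Big)$$
*queries.*

In both displayed bounds, the dimension enters only through the accuracy $\nu$ to which the best inner minimizer is selected. When the minimizer is unique, this accuracy is much cheaper.

**Theorem 2.** *Suppose Assumption 1 holds and every $\mathcal S_x$ is a single point. Let $r,\epsilon\in(0,1]$. With modified estimators, PLBO achieves each of the following with probability at least $3/4$.*

*(a) If Assumption 2 holds and $\epsilon^2\le\Delta$, it finds an $\epsilon$-stationary point in $\widetilde O(\Delta\,p^{(q-2)/4}\epsilon^{-q})$ rounds of $\operatorname{poly}(p,1/\epsilon)$ queries.*

*(b) If $q=2$, it finds an $(r,\epsilon)$-Goldstein stationary point with*
$$O\Big(\Big(1+\frac\Delta r\Big)\frac1{\epsilon^3}\Big(\frac1\epsilon+\log\frac{2p}{r\epsilon}\Big)\Big)$$
*queries.*

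## 4 Lower Bounds with Multiple Inner Minima

### 4.1 Design of the Hard Instances

We take $y=(t,w)$ and $f(x,y)=R(x)+t$. The inner solution set is an epigraph $\{t\ge V_0(x,w)\}$, where $V_0$ is convex in $w$ and $\min_wV_0(x,w)=\tau(x)$. Thus $\varphi=R+\tau$.

Finding some inner minimizer is trivial, because $(t,w)=(1,0)$ always works. Finding the best one up to an error $\nu$ takes about $\nu^{-q/2}$ rounds. Until that is done, $g$ reveals nothing about $\tau$ at points where $|\tau(x)|<\nu$.

Now let $\tau(x)$ be proportional to $\langle v,x\rangle$ near the origin, for a hidden unit vector $v$. A query of bounded norm that is independent of $v$ has $|\langle v,x\rangle|=\widetilde O(p^{-1/2})$. Taking $\nu\approx p^{-1/2}$ therefore hides the descent direction for about $p^{q/4}$ rounds.

For the full bound, we repeat this at scale $\epsilon$ in about $\Delta/\epsilon^2$ consecutive stages, each with its own direction. A stage is visible only within distance $O(\epsilon)$ of the span of the earlier directions. This prevents the algorithm from amplifying the signal with large perturbations, and allows $\nu\approx\epsilon^2/\sqrt p$.

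### 4.2 Complexity Lower Bounds

For a query budget $M\ge1$, write $\ell=\log(2Mp)$.

**Theorem 3.** *For each $q\ge2$ there are constants $L_0,C,c>0$ with the following property. Consider either*

- *a randomized algorithm using at most $M$ queries in at most $c\,(p/\ell)^{q/4}$ rounds, where $p\ge C\ell$; or*
- *a deterministic algorithm using at most $p-2$ queries.*

*There is an instance satisfying Assumptions 1 and 2 with $L=L_0$ and $\Delta=1$, and with $\varphi$ convex, on which the output $\hat x$ satisfies*
$$\varphi(\hat x)-\min\varphi\ge c\qquad\text{and}\qquad\|\nabla\varphi(\hat x)\|\ge c$$
*with probability at least $3/4$.*

**Theorem 4.** *For each $q\ge2$ there are constants $L_0,C,c>0$ with the following property. Let $0<\Delta\le1$, $0<\epsilon\le c\sqrt\Delta$ and $p\ge C\Delta\epsilon^{-2}\ell$. Consider a randomized algorithm using at most $M$ queries in at most*
$$c\,\Delta\,(p/\ell)^{q/4}\,\epsilon^{-q-2}$$
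*rounds. There is an instance satisfying Assumptions 1 and 2 with $L=L_0$ and initial gap at most $\Delta$, on which $\|\nabla\varphi(\hat x)\|>\epsilon$ with probability at least $3/4$.*

In both theorems the instances have four further properties:

- $g^*\equiv0$, and $f$ is affine in $y$.
- $g+\frac{L_0}2\|x\|^2$ is jointly convex. This is the additional inequality in Assumption 1 of [1].
- $\mathcal Y$ is the product of an interval and the nonnegative part of a Euclidean ball.
- $d$ is polynomial in $M$, $p$ and $1/\epsilon$.

Combining Theorems 1–4 gives the following.

**Corollary 1.** *Fix $q=2$, $L\ge L_0$, $\Delta=1$ and sufficiently small $r,\epsilon>0$. Under Assumption 1 and for large $p$, the randomized query complexity of $(r,\epsilon)$-Goldstein stationarity is $\Omega(\sqrt{p/\log p})$ and $O(\sqrt p\log p)$. On the subclass with unique inner minimizers it is $O(\log p)$.*

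**Corollary 2.** *Fix $q\ge2$ and $L\ge L_0$, and let the query budget be a sufficiently large fixed polynomial in $p/\epsilon$. Under Assumptions 1 and 2, in the parameter range of Theorem 4, the round complexity of $\epsilon$-stationarity is $\widetilde\Theta(\Delta p^{q/4}\epsilon^{-q-2})$.*

The proofs hide the instance on a whole neighborhood of each query. The lower bounds therefore also hold when the oracle returns higher derivatives wherever they exist, as in implicit or iterative differentiation. They apply to every reformulation and every choice of relaxation parameters, provided that $f$ and $g$ are accessed through such local queries.

## 5 Conclusion

For smooth bilevel problems that are convex in the inner variable and satisfy a growth condition, multiple inner minima force a polynomial dependence on the outer dimension. We determined this dependence for the number of rounds at every growth order, and for the number of queries under quadratic growth.

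Two questions remain open. First, the total query complexity is not fully determined. For $q=2$ and smooth $\varphi$, our bounds are $\widetilde\Omega(\Delta\sqrt p\,\epsilon^{-4})$ and $\widetilde O(\Delta\sqrt p\,\epsilon^{-6})$, and for $q>2$ they also differ in $p$. Second, our hard instances have Lipschitz gradients, as in [1], but not Lipschitz Hessians. We do not know whether the same bounds hold under that extra regularity.

# Supplementary Materials

## A Proof of Theorem 1

### A.1 Supporting Lemmas

**Lemma 1** (accelerated gradient descent; [22, Section 3.3]). *Let $Q$ be convex with $\Lambda$-Lipschitz gradient on $\mathcal Y$, and let $y^*$ minimize it. From $y_0\in\mathcal Y$, the accelerated method uses $n$ gradient queries in $\mathcal Y$ and returns $y_n\in\mathcal Y$ with*
$$Q(y_n)-Q(y^*)\le4\Lambda\|y_0-y^*\|^2/n^2.$$

In particular, if $Q$ is $\alpha$-strongly convex, restarting halves the distance to $y^*$ every $O(\sqrt{\Lambda/\alpha})$ steps.

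For a function $e$ on $\mathbb R^p$, write $e_r(x)=\mathbb E\,e(x+r\xi)$. Let $s$ be uniform on the unit sphere.

**Lemma 2.** *If $e$ is continuous, then $e_r$ is $C^1$ and $\nabla e_r(x)=\frac pr\mathbb E[e(x+rs)s]$. If $e$ is bounded and measurable, then*
$$\Big\|\frac pr\mathbb E[e(x+rs)s]\Big\|\le\frac{\sqrt p}r\sup|e|.$$

*Proof.* The identity is the standard consequence of the divergence theorem [23]. For the bound, pair with a unit vector $v$ and use $\mathbb E|\langle s,v\rangle|\le p^{-1/2}$. ∎

The next facts are known; see, for example, [10, Proposition 3.2].

**Lemma 3.** *Suppose Assumption 1 holds with $q=2$. Then $\varphi$ is $C$-Lipschitz, and for every $z\in\mathcal S_x$,*
$$|g^*(x')-g^*(x)-\langle\nabla_xg(x,z),x'-x\rangle|\le C\|x'-x\|^2.$$
*In particular, $\nabla g^*(x)=\nabla_xg(x,z)$ for every $z\in\mathcal S_x$.*

*Proof.* Let $z'$ be the projection of $z$ onto $\mathcal S_{x'}$. Since $g(x,z)\le g(x,z')$,
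$$\frac{\|z-z'\|^2}L\le[g(x',z)-g(x',z')]-[g(x,z)-g(x,z')]\le L\|x-x'\|\,\|z-z'\|.$$
Hence $\|z-z'\|\le L^2\|x-x'\|$, which makes $\varphi$ Lipschitz.

The upper estimate on $g^*(x')$ follows from $g^*(x')\le g(x',z)$ and smoothness. For the lower estimate, write
$$g^*(x')=g(x',z')\ge g^*(x)+\langle\nabla_xg(x,z'),x'-x\rangle-\tfrac L2\|x'-x\|^2.$$
Replacing $z'$ by $z$ in the gradient costs at most $L^3\|x'-x\|^2$. ∎

**Lemma 4.** *Suppose Assumption 1 holds and $\varphi$ is continuous. The estimator (3) uses $O(\nu^{-q/2}\log(2/\nu))$ queries and satisfies*
$$\|\mathbb E\,D(x+r\xi)-\nabla\varphi_r(x)\|\le C\beta,\qquad\|D\|\le G. \tag{4}$$
*Here $G=C\lambda$ in general, and $G=C$ when $q=2$.*

*Proof.* If $\operatorname{dist}(y,\mathcal S_x)=e$, then
$$f(x,y)+\lambda(g(x,y)-g^*(x))\ge\varphi(x)-Le+L\nu^{1-q}e^q\ge\varphi(x)-L\nu. \tag{5}$$
The minimum of the left side over $y$ is at most $\varphi(x)$. The Tikhonov term raises each of the two minima defining $F$, including their factor $\lambda$, by at most $\lambda\alpha L^2/2=L^2\nu/2$. Thus $|F-\varphi|\le2L^2\nu$.

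Both minimizers are unique. By Danskin's theorem, $F$ is $C^1$, and $\nabla F$ is given by (3) with the exact minimizers. Therefore $\|D-\nabla F\|\le3L\beta$. Applying Lemma 2 to $F-\varphi$ gives the bias bound. The bound $\|D\|\le C\lambda$ is immediate.

Let $q=2$. Each of the two inner objectives is $g(x,\cdot)$ plus a $2\nu$-Lipschitz function. Comparing its minimizer with the projection onto $\mathcal S_x$ shows that their distance $e$ satisfies $e^2/L\le2\nu e$. By Lemma 3, $\nabla_xg$ at either minimizer is within $2L^2\nu$ of $\nabla g^*(x)$. Since $\lambda\nu=L^2$, we obtain $\|D\|\le C$.

Finally, both inner objectives are $3L$-smooth and $\alpha$-strongly convex, with $\alpha=\nu^q/L^2$. Lemma 1 gives the query count. ∎

### A.2 Proof of Theorem 1

**Part (a).** Take $r=\beta=c\epsilon$. Since $\|\nabla\varphi_r-\nabla\varphi\|\le Lr$, the batch mean $\bar D_k$ satisfies
$$\mathbb E\|\bar D_k-\nabla\varphi(x_k)\|^2\le(C\beta+Lr)^2+G^2/n\le\epsilon^2/8$$
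for $n=\lceil16G^2/\epsilon^2\rceil$ and small $c$. Smoothness gives
$$\varphi(x_{k+1})\le\varphi(x_k)-\tfrac1{2L}\|\nabla\varphi(x_k)\|^2+\tfrac1{2L}\|\bar D_k-\nabla\varphi(x_k)\|^2.$$

With $K=\lceil16L\Delta/\epsilon^2\rceil$, summation yields $\mathbb E\|\nabla\varphi(\hat x)\|^2\le\epsilon^2/4$. Markov's inequality gives the success probability. Each iteration takes $O(\nu^{-q/2}\log(2/\nu))$ rounds of $O(n)$ queries, and $\nu=c^2\epsilon^2/\sqrt p$.

**Part (b).** We follow [12] and keep track of the bias. Run the algorithm with half the target radius, and denote this half by $r$. Take $\beta=c\epsilon$.

Fix an outer iteration $k$. The standard regret bound for projected online gradient descent on the ball of radius $r/n$ gives
$$\sum_j\langle D^j,s^j\rangle\le-\frac rn\Big\|\sum_jD^j\Big\|+\frac{rG}{\sqrt n}.$$
Since $\bar x^j$ is uniform on its segment, (4) gives
$$\mathbb E[\varphi_r(x^j)-\varphi_r(x^{j-1})]=\mathbb E\langle\nabla\varphi_r(\bar x^j),s^j\rangle\le\mathbb E\langle D^j,s^j\rangle+C\beta r/n.$$

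Set $A_k=\frac1n\sum_j\nabla\varphi_r(\bar x^j)$. By (4) and the orthogonality of martingale differences,
$$\mathbb E\Big\|\frac1n\sum_jD^j-A_k\Big\|\le C\beta+\frac G{\sqrt n}.$$
Combining the three estimates,
$$\mathbb E\|A_k\|\le\frac{\mathbb E[\varphi_r(x_k)-\varphi_r(x_{k+1})]}r+C\beta+\frac{2G}{\sqrt n}.$$

Each $\nabla\varphi_r(\bar x^j)$ is an average of gradients of $\varphi$ within distance $2r$ of $x_k$. Hence $A_k\in\partial_{2r}\varphi(x_k)$. Also $\varphi_r(0)-\inf\varphi_r\le\Delta+Cr$.

Choosing $n=O(\epsilon^{-2})$ and $K=O((1+\Delta/r)/\epsilon)$ makes the average of $\mathbb E\|A_k\|$ at most $\epsilon/4$. Markov's inequality and the cost in Lemma 4 finish the proof. ∎

## B Proof of Theorem 2

Write $\mathcal S_x=\{y^*(x)\}$, and keep the parameters (2). Suppose a point is within distance $e$ of $y^*(x)$. By Lemma 1 and growth, $n$ accelerated steps on $g(x,\cdot)$ bring it within distance $(4L^2e^2/n^2)^{1/q}$. Restarting therefore reaches distance $\eta\in(0,1]$ in
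$$O\big(\eta^{1-q/2}\log(2/\eta)\big) \tag{6}$$
queries. The proofs in Appendix A.2 use only the bias and norm of the estimator, so it suffices to give cheaper estimators.

**Part (a).** Compute $\hat z(x)$ within $\nu$ of $y^*(x)$, and set $\hat\varphi(x)=f(x,\hat z(x))$. Then $|\hat\varphi-\varphi|\le L\nu$. Use the estimator
$$\frac pr\big(\hat\varphi(x+rs)-\hat\varphi(x)\big)s.$$
Its norm is at most $Cp/r$. By Lemma 2, its mean is within $L\beta$ of $\nabla\varphi_r(x)$. Option I and (6) give $\widetilde O(\Delta\epsilon^{-2}\nu^{1-q/2})$ rounds, as claimed.

**Part (b).** Let
$$P(x,y)=f(x,y)+\lambda(g(x,y)-g^*(x)),\qquad F^0(x)=\min_yP(x,y).$$
The function $F^0$ is continuous, and $|F^0-\varphi|\le L\nu$ by (5). The first inequality in (5) also places every minimizer of $P(x,\cdot)$ within $\nu$ of $y^*(x)$.

First compute $\hat z$ within $\beta\nu$ of $y^*(x)$. Starting from $\hat z$, take $\lceil1/\beta\rceil$ accelerated steps on $f+\lambda g$ to obtain $\hat y$. The total cost is $O(1/\beta+\log(2/\nu))$, and Lemma 1 gives
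$$P(x,\hat y)\le F^0(x)+C\nu\beta^2.$$
By (5), $\|\hat y-y^*(x)\|\le C\nu$. Formula (3) with these two points therefore satisfies $\|D\|\le C$. By Lemma 3, it also satisfies $\|D(x)-\nabla_xP(x,\hat y)\|\le C\beta$.

Fix a unit vector $v$ and let $h=\beta\nu$. Smoothness and Lemma 3 give
$$F^0(x+hv)\le P(x+hv,\hat y)\le F^0(x)+C\nu\beta^2+h\langle\nabla_xP(x,\hat y),v\rangle+C\lambda h^2.$$
Hence
$$\langle D(x),v\rangle\ge\frac{F^0(x+hv)-F^0(x)}h-C\beta.$$
Average this inequality over $x+r\xi$ and apply the mean value theorem. For some $x'$ within $h$ of $x$,
$$\langle\mathbb E\,D(x+r\xi),v\rangle\ge\langle\nabla F^0_r(x'),v\rangle-C\beta.$$

The function $F^0(\cdot+x'-x)-\varphi$ is bounded by $C\nu$. Lemma 2 thus gives $\|\nabla F^0_r(x')-\nabla\varphi_r(x)\|\le C\beta$. Since $v$ was arbitrary, (4) holds with $G=C$, and Option II gives the result. ∎

## C Supporting Lemmas for the Lower Bounds

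Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\sigma=1-\chi$ and

$$
H(z)=\begin{cases}0,&z\le0,\\ z^2/2,&0\le z\le1,\\ z-1/2,&z\ge1,\end{cases}\qquad E(z)=(4-z)\chi(|z|).
$$

The function $H$ is convex, nondecreasing and $1$-Lipschitz, and $0\le E\le6$.

For a function with Lipschitz gradient, $\|\nabla^2\cdot\|$ denotes the local Lipschitz constant of the gradient. The usual chain and product bounds apply to it. On a convex domain, a uniform local bound is a global one.

### C.1 The Selection Chain

For an integer $N\ge1$, let $\theta=1/(32N^{3/2})$. For $w\in\mathbb R^N$, define

$$
m(w)=\min_{\pi\ge0,\ \sum_j\pi_j=1}\Big\{\sum_{j=1}^N\pi_jz_j+\frac{\|\pi\|^2}{8N}\Big\},\qquad z_j=8\sqrt N\,w_j+\frac jN.
$$

**Lemma 5.**

1. *The function $m$ is concave, with $\|\nabla m\|\le8\sqrt N$ and $\|\nabla^2m\|\le256N^2$.*
2. *We have $m(w)>0$ for $w\ge0$, and $m(\mathbf 1/\sqrt N)\ge8$.*
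3. *If $w\ge0$ and $w_n<\theta$, then $m(w)<2$ and $m(w)=m(w_1,\dots,w_n,0,\dots,0)$.*

*Proof.* The function $m$ is a minimum of affine functions. The objective in $\pi$ is $1/(4N)$-strongly convex, so its minimizer is $4N$-Lipschitz in $z$. Since $\nabla m=8\sqrt N\pi$, part 1 follows. Part 2 follows from $m\ge\min_jz_j$.

In part 3, $z_n<\frac nN+\frac1{4N}$, so $m\le z_n+\frac1{8N}<2$. If the optimal $\pi$ has $\pi_j>0$, optimality gives
$$z_j+\frac{\pi_j}{4N}\le z_n+\frac{\pi_n}{4N}<\frac{n+1}N.$$
This forces $j\le n$. The minimum may thus be restricted to $\pi$ supported on $\{1,\dots,n\}$, whatever the later nonnegative coordinates of $w$ are. ∎

### C.2 The Masking Construction

Let $0<\nu\le1/12$ and $N=\lceil\nu^{-q/2}\rceil$. Suppose that $R,\tau,\Gamma_1,\dots,\Gamma_T:\mathbb R^p\to\mathbb R$ satisfy the following for some constant $C_0$.

- **(M1)** $|\tau|\le1/2$, and the first and second derivatives of $R$ and $\tau$ have norm at most $C_0$.
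- **(M2)** $0\le\Gamma_i\le1$, and at most one $\Gamma_i$ is nonzero at each point. Moreover, $\|\nabla\Gamma_i\|\le C_0/\nu$ and $\|\nabla^2\Gamma_i\|\le C_0/\nu^2$.

Let $y=(t,w)$ range over
$$\mathcal Y=[-1,1]\times\{w\in\mathbb R^{d-1}:w\ge0,\ \|w\|\le1\}.$$
Given an injection $\kappa:\{1,\dots,TN\}\to\{1,\dots,d-1\}$, let $w^i=(w_{\kappa((i-1)N+n)})_{n=1}^N$. With $s_k=2^k\nu$, define

$$
\begin{aligned}
V_0(x,w)&=\tau(x)+\nu\sum_{i=1}^TH\Big(\Gamma_i(x)E\big(\tau(x)/\nu\big)-m(w^i)\Big),\\
V_k(x)&=\tau(x)\,\sigma\big(|\tau(x)|/s_k\big)-3s_k\qquad(k\ge1),\\
g(x,t,w)&=\sum_{k\ge0:\ s_k\le2}s_k^q\,H\Big(\frac{V_k-t}{s_k}\Big),\\
f(x,t,w)&=R(x)+t.
\end{aligned}\tag{7}
$$

The term $k=0$ determines the solution set. The other terms provide growth at larger distances without exposing small values of $\tau$.

**Lemma 6.**

1. *We have $g^*\equiv0$, $\mathcal S_x=\{(t,w)\in\mathcal Y:t\ge V_0(x,w)\}$ and $\varphi=R+\tau$.*
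2. *Assumption 1 holds with $L$ depending only on $C_0$ and $q$. Moreover, $g+\frac L2\|x\|^2$ is jointly convex.*
3. *If $|\tau(x)|<\nu$, $\Gamma_i(x)=1$ and some coordinate of $w^i$ is less than $\theta$, then*
$$V_0=\nu\big(\tfrac72-m(w^i)\big),\qquad V_k=-3s_k\quad(k\ge1). \tag{8}$$

*Proof.* Since $m>0$ on $\mathcal Y$, a summand of $V_0$ with $\Gamma_i(x)=0$ vanishes on a neighborhood of the point. Locally, therefore, at most one summand is present. The definitions give
$$\tau\le V_0\le\tau+6\nu\le1,\qquad\tau-5s_k\le V_k\le\tau-s_k\quad(k\ge1). \tag{9}$$

*Part 1.* We have $g\ge0$. By (9), $g=0$ exactly when $t\ge V_0$, and $t=1$ always qualifies. To attain $V_0=\tau$, set $w^i=\mathbf 1/\sqrt N$ for the index with $\Gamma_i(x)\ne0$, if there is one, and set all other coordinates to zero. The corresponding summand vanishes because $m\ge8>E$.

*Part 2: growth.* Suppose $e=V_0-t>0$. Raising $t$ by $e$ shows that $\operatorname{dist}(y,\mathcal S_x)\le e$.

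If $e\le18\nu$, use $H(z)\ge z^2/36$ on $[0,18]$. The term $k=0$ is then at least $e^q/(36\cdot18^{q-2})$.

If $e>18\nu$, then $\tau-t\ge2e/3>6s_1$. Choose the largest $k$ with $6s_k\le\tau-t$. It satisfies $e/18<s_k\le1/4$, and $V_k-t\ge s_k$ by (9). The $k$th term is therefore at least $\frac12(e/18)^q$.

*Part 2: smoothness.* The second derivative of the $k$th term has norm at most
$$s_k^{q-2}\big(1+\|\nabla V_k\|^2\big)\mathbf 1\{0\le V_k-t\le s_k\}+s_k^{q-1}\|\nabla^2V_k\|. \tag{10}$$

For $k\ge1$,
$$\|\nabla V_k\|\le C,\qquad\|\nabla^2V_k\|\le C+\frac C{s_k}\mathbf 1\{s_k\le|\tau|\le2s_k\}.$$
The last indicator is nonzero for at most two values of $k$. The indicator in (10) requires $s_k\le\tau-t\le6s_k$, which holds for at most three values. Since $\sum_ks_k^{q-1}\le C$, the terms with $k\ge1$ contribute at most $C$ in total.

For $k=0$, the function $\Gamma_iE(\tau/\nu)$ has first and second derivatives bounded by $C/\nu$ and $C/\nu^2$. By Lemma 5,
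$$\|\nabla V_0\|\le C(1+\nu\sqrt N),\qquad\|\nabla^2V_0\|\le C(\nu^{-1}+\nu N^2).$$
Thus (10) is at most $C(\nu^{q-2}+\nu^qN^2)\le C$. The conditions on $f$ follow from (M1).

*Part 2: convexity.* We use the following fact. If $U+\frac a2\|x\|^2$ is convex with $a\ge0$, and $\Psi$ is convex, nondecreasing and $b$-Lipschitz, then $\Psi(U)+\frac{ab}2\|x\|^2$ is convex. To see this, write $\Psi$ as a supremum of affine functions with slopes in $[0,b]$.

Apply the fact on a small neighborhood of any point. Since $-m$ is convex, $V_0+(C/\nu)\|x\|^2$ is convex there. So the term $k=0$ becomes convex after adding $C\nu^{q-2}\|x\|^2$. For $k\ge1$, the required coefficient is $s_k^{q-1}$ times the above bound on $\|\nabla^2V_k\|$, and these coefficients sum to at most $C$.

Hence $g+C\|x\|^2$ is locally convex, and therefore convex. In particular, $g$ is convex in $y$.

*Part 3.* We have $E(\tau/\nu)=4-\tau/\nu>3$ and $m(w^i)<2$. The argument of $H$ in $V_0$ exceeds $1$, so
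$$V_0=\tau+\nu\big(4-\tau/\nu-m(w^i)-\tfrac12\big),$$
and $\tau$ cancels. For $k\ge1$ we have $\sigma(|\tau|/s_k)=0$. ∎

### C.3 The Comparison Run

Both lower bounds use the following argument for an algorithm with at most $M$ queries in at most $TN$ rounds. Fix its random bits. We may assume that it respects its budgets whatever answers it receives.

Take $d-1=TN+\lceil8M\theta^{-2}\rceil$. Draw $\kappa$ uniformly at random, independently of the hidden directions specified below. In the *comparison run*, round $k$ is answered using (7) with two changes:

- each $w_{\kappa(k')}$ with $k'>k$ is replaced by zero;
- certain hidden directions are replaced by zero.

The queries of round $k$ depend on $\kappa$ only through $\kappa(1),\dots,\kappa(k-1)$. Each query has at most $\theta^{-2}$ coordinates of $w$ that are at least $\theta$. By a union bound, with probability at least $7/8$,
$$w_{\kappa(k)}<\theta\quad\text{for every round }k\text{ and every query in that round.} \tag{11}$$

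Suppose that the comparison functions equal the true functions on a relative neighborhood of every query of the comparison run. Their gradients then agree too, because they are continuous and $\mathcal Y$ is convex with nonempty interior. By induction on the rounds, the true run and the comparison run have the same queries and the same output.

Finally, suppose that a random instance defeats the algorithm with probability at least $3/4$ for every choice of its random bits. By averaging, some fixed instance defeats the randomized algorithm with probability at least $3/4$.

We will use the standard bound
$$\Pr\big(|\langle v,u\rangle|>\gamma\|u\|\big)\le2e^{-n\gamma^2/2} \tag{12}$$
for fixed $u\in\mathbb R^n$ and $v$ uniform on the unit sphere of $\mathbb R^n$. From now on, $\gamma=4\sqrt{\ell/p}$.

## D Proof of Theorem 3

For a unit vector $v\in\mathbb R^p$, take $T=1$, $\Gamma_1\equiv1$ and
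$$R(x)=9H(\|x\|/3),\qquad\tau(x)=-c_0\langle v,x\rangle\chi(\|x\|).$$
Choose the absolute constant $c_0\in(0,1/4]$ so that $\|\nabla^2\tau\|\le1/2$. Conditions (M1) and (M2) hold.

The function $R$ is convex and equals $\frac12\|x\|^2$ for $\|x\|\le3$, while $\tau$ vanishes for $\|x\|\ge2$. Thus $\varphi=R+\tau$ is smooth and convex. On the unit ball,
$$\varphi(x)=\tfrac12\|x-c_0v\|^2-\tfrac12c_0^2,$$
so its minimum is $-c_0^2/2$.

Suppose that $|\tau(\hat x)|\le c_0^2/4$. Then $\varphi(\hat x)-\min\varphi\ge c_0^2/4$. If $\|\hat x\|\le2$, convexity gives $\|\nabla\varphi(\hat x)\|\ge c_0^2/12$. Otherwise $\|\nabla\varphi(\hat x)\|\ge2$. It therefore suffices to prove this bound on $\tau(\hat x)$.

**Randomized algorithms.** Let $\nu=\gamma$. The hypothesis $p\ge C\ell$ ensures $\nu\le c_0^2/4$. Draw $v$ uniformly, and set $v=0$ throughout the comparison run.

That run is independent of $v$. By (12), with probability at least $7/8$, all its queries and its output satisfy $|\langle v,x\rangle|\le\gamma\|x\|$. They then satisfy $|\tau(x)|\le2c_0\gamma<\nu$.

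If (11) also holds, each query of round $k$ lies in the relatively open set $\{|\tau|<\nu,\ w_{\kappa(k)}<\theta\}$. On this set the true and comparison functions agree, by (8) and Lemma 5(3). The two runs therefore coincide with probability at least $3/4$. This proves the claim for up to $N\ge(p/(16\ell))^{q/4}$ rounds.

**Deterministic algorithms.** Treat each query as a round. Take $\nu=\min\{c_0^2/4,1/p\}$, so that $N\ge p$. Fix a $\kappa$ for which (11) holds in the comparison run with $v=0$.

This run has at most $p-2$ queries and one output. Choose $v$ orthogonal to all their $x$-components. Then $\tau$ vanishes at each of them, and the two runs coincide as before. ∎

## E Proof of Theorem 4

### E.1 The Outer Chain

Let $v_1,\dots,v_T\in\mathbb R^p$ be orthonormal. For $u\in\mathbb R^p$, write $a_j=\langle v_j,u\rangle$, and set $a_0=4$. Define
$$\psi(a)=-3\int_0^a\chi(|s|/2)\,ds,\qquad\zeta(a)=\int_{-\infty}^a\sigma(s)\chi(s-3)\,ds.$$
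These functions have the following properties.

- $\psi$ is nonincreasing, $\psi'=-3$ on $[-2,2]$, and $|\psi(a)|\le\min\{3|a|,12\}$.
- $\zeta$ vanishes on $(-\infty,1]$, $\zeta'=1$ on $[2,4]$, $0\le\zeta'\le1$ and $0\le\zeta\le4$.

For absolute constants $W_0\ge6$ and $A\ge5$ chosen below, set

$$
\begin{aligned}
b_i(u)&=\sigma(a_{i-1}-2)\prod_{j=i}^T\chi(a_j-1),&
W(u)&=\|u\|^2-\sum_{j=1}^Ta_j^2\,\sigma(2|a_j|),\\
\bar\tau(u)&=\chi(W/W_0)\sum_{i=1}^T\sigma(2b_i)\,\psi(a_i),&
Z(u)&=A\sum_{j=1}^T\zeta(a_j).
\end{aligned}
$$

The gate $b_i$ identifies the current stage. If $b_i\ne0$, then $a_j<3$ for all $j\ge i$, so all later gates vanish. Thus at most one gate is nonzero at any point.

To handle queries of large norm, let $B=C_3\sqrt T$ for another absolute constant $C_3$, and put
$$J(u)=\chi(\|u\|/B)\,u,\qquad\Phi(u)=B^2H(\|u\|/B)+(\bar\tau-Z)(J(u)).$$
Then $\|J\|\le2B$, and the first and second derivatives of $J$ are bounded by $C$ and $C/B$. The first of these bounds does not depend on $B$.

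**Lemma 7.** *The constants $W_0,A,C_3$ can be chosen so that the following hold.*

1. *The first and second derivatives of $b_i$ and $\bar\tau$ are bounded by an absolute constant. Also, $\|\nabla Z\|\le A\sqrt T$ and $\|\nabla^2Z\|\le C$.*
2. *$|\bar\tau|\le12$ and $\Phi(0)-\inf\Phi\le(4A+12)T$.*
3. *If $\langle v_T,J(u)\rangle<2$, then $\|\nabla\Phi(u)\|\ge1$.*

*Proof. Part 1.* A nonnegative function $h$ on $\mathbb R$ with bounded second derivative satisfies $(h')^2\le2\|h''\|_\infty h$. Applying this to $\chi$ and $1-\chi$ gives $(\chi')^2\le C\chi(1-\chi)$.

Write $\chi_j=\chi(a_j-1)$ and $\Pi=\prod_{j\ge i}\chi_j$, and let $\partial_j$ be the derivative along $v_j$. Then

$$
\sum_j(\partial_j\Pi)^2\le C\sum_j(1-\chi_j)\prod_{l\ne j}\chi_l\le C,
$$

$$
\sum_{j\ne l}(\partial_j\partial_l\Pi)^2\le C\sum_{j\ne l}(1-\chi_j)(1-\chi_l)\prod_{k\ne j,l}\chi_k\le2C.
$$

Indeed, for independent trials with success probabilities $\chi_j$, the two sums are the probability of exactly one failure and twice the probability of exactly two. The diagonal second derivatives are bounded by $\|\chi''\|_\infty$. This bounds the derivatives of $b_i$.

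Let $u_\perp$ be the component of $u$ orthogonal to all the $v_j$, and put $\omega(a)=a^2\chi(2|a|)$. Then
$$W=\|u_\perp\|^2+\sum_j\omega(a_j).$$
Since $\omega\ge0$ has bounded second derivative, $\|\nabla W\|^2\le CW$ and $\|\nabla^2W\|\le C$. Hence $\chi(W/W_0)$ has bounded first and second derivatives. The sum in $\bar\tau$ has locally at most one nonzero term, so the same holds for $\bar\tau$. The bounds on $Z$ are immediate.

*Part 2.* This follows from $|\psi|\le12$, $\Phi(0)=0$ and $Z\le4AT$.

*Part 3.* We fix the constants in the following order.

- Take $C_2\ge2$ with $|\omega'(a)|\le C_2|a|$.
- Take $W_0\ge6$ with $12\|\chi'\|_\infty C_2/W_0\le1/2$.
- Let $C_1$ bound $\|\nabla\bar\tau\|$, and set $A=C_1+5$.
- Take $C_3$ so that $\|\nabla((\bar\tau-Z)\circ J)\|\le B-1$. This is possible because the left side is at most $C\sqrt T$, with $C$ independent of $B$.

If $\|u\|\ge B$, the first term of $\Phi$ has a gradient of norm $B$, and the claim follows.

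Now let $\|u\|<B$, so that $\Phi=\frac12\|\cdot\|^2-Z+\bar\tau$ near $u$. Suppose that $a_T<2$ and $\|\nabla\Phi(u)\|<1$.

If $a_j\in[2,4]$ for some $j\ge1$, then $\partial_j\Phi\le4-A+C_1=-1$, which is impossible. Let $i-1$ be the largest index with $a_{i-1}\ge4$. Then $1\le i\le T$, and $a_j<2$ for all $j\ge i$. Also $a_{i-1}>4$ unless $i=1$. Near $u$ we therefore have $b_i=1$ and
$$\bar\tau=\chi(W/W_0)\psi(a_i).$$

Put $\vartheta=\chi'(W/W_0)\psi(a_i)/W_0$, so that $|\vartheta|C_2\le1/2$. The component of $\nabla\Phi$ orthogonal to the $v_j$ is $(1+2\vartheta)u_\perp$. For $j\ne i$ with $|a_j|\le1$, we have $\partial_j\Phi=a_j+\vartheta\omega'(a_j)$. Consequently,
$$\|u_\perp\|^2+\sum_{j\ne i:\ |a_j|\le1}a_j^2\le4\|\nabla\Phi\|^2<4.$$
Since $\omega(a)\le a^2\mathbf 1\{|a|\le1\}$, this gives $W<5<W_0$.

Thus $\bar\tau=\psi(a_i)$ near $u$, and
$$\partial_i\Phi\le a_i+\psi'(a_i)<-1.$$
The last step uses $\psi'=-3$ when $-2\le a_i<2$, and $\psi'\le0$ when $a_i<-2$. This is a contradiction. ∎

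### E.2 Proof of Theorem 4

**The instance.** Set
$$\varrho=2\epsilon,\qquad T=\Big\lfloor\frac{\Delta}{(4A+12)\varrho^2}\Big\rfloor,\qquad\nu=5\sqrt{W_0}\,\gamma\varrho^2.$$
With suitable constants in the hypotheses of the theorem,
$$1\le T\le p/2,\qquad2B\gamma<1/2,\qquad\nu\le\varrho^2\le1/32.$$

For $u=J(x/\varrho)$, define
$$R(x)=\varrho^2\Big[B^2H\Big(\frac{\|x\|}{\varrho B}\Big)-Z(u)\Big],\qquad\tau(x)=\varrho^2\bar\tau(u),\qquad\Gamma_i(x)=\sigma(4b_i(u)).$$
By Lemma 7 and $\varrho\sqrt T\le1$, conditions (M1) and (M2) hold with an absolute constant. Lemma 6 then gives an instance satisfying Assumptions 1 and 2, with
$$\varphi(x)=\varrho^2\Phi(x/\varrho).$$
Its initial gap is at most $\Delta$, and
$$\langle v_T,J(x/\varrho)\rangle<2\quad\Longrightarrow\quad\|\nabla\varphi(x)\|\ge2\epsilon. \tag{13}$$

**The comparison run.** Draw $(v_1,\dots,v_T)$ as a uniformly random orthonormal frame. In round $k=(i-1)N+n$, where $1\le n\le N$, replace $v_i,\dots,v_T$ by zero. Let $P_i$ be the projection onto the orthogonal complement of $v_1,\dots,v_{i-1}$.

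The queries of this round are determined by $\kappa$ and $v_1,\dots,v_{i-1}$. Given these, each $v_j$ with $j\ge i$ is uniform on the unit sphere of the range of $P_i$, whose dimension is at least $p/2$. Similarly, the output is determined by $\kappa$ and $v_1,\dots,v_{T-1}$.

By (12), except with probability at most $2(M+1)Te^{-4\ell}\le1/8$, every query satisfies
$$|\langle v_j,u\rangle|\le\gamma\|P_iu\|\le2B\gamma<1/2\qquad(j\ge i), \tag{14}$$
and the output satisfies $|\langle v_T,J(\hat x/\varrho)\rangle|<1/2$. These events and (11) hold together with probability at least $3/4$. We assume them from now on.

**The two runs coincide.** Fix a round $k=(i-1)N+n$. Let $\mathcal U$ be the relatively open subset of $\mathbb R^p\times\mathcal Y$ on which
$$|a_j|<\tfrac12\ \ (j\ge i),\qquad w_{\kappa(k)}<\theta,\qquad\varrho^2\chi(W/W_0)\,|\psi(a_i)|<\nu.$$
All quantities here are those of the true instance, evaluated at $u=J(x/\varrho)$.

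Every query of this round lies in $\mathcal U$. The first two conditions are (14) and (11). For the third, the first condition gives
$$W=\|u\|^2-\sum_{j<i}a_j^2\sigma(2|a_j|)\ge\|P_iu\|^2.$$
If $\chi(W/W_0)\ne0$, then $\|P_iu\|^2\le2W_0$. By (14), $|\psi(a_i)|\le3\gamma\sqrt{2W_0}<\nu/\varrho^2$.

On $\mathcal U$, replacing $a_i,\dots,a_T$ by zero changes none of $Z,W,b_1,\dots,b_T$. Hence $f$ and all the $\Gamma_l$ are the same in the true and comparison functions.

For $l>i$ we have $b_l=0$, so the $l$th summand of $V_0$ vanishes in both. For $l\le i$, the value $m(w^l)$ is the same in both. This is immediate for $l<i$ and follows from Lemma 5(3) for $l=i$.

At each point of $\mathcal U$, one of two cases now applies.

- If $b_i\le1/2$, then $\sigma(2b_i)=0$. So $\tau$ is the same in both, and hence so is $g$.
- If $b_i>1/2$, then $\Gamma_i=1$ and all other gates vanish. The true function has $|\tau|<\nu$, and the comparison function has $\tau=0$. Formula (8) applies to both, so $g$ is again the same.

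The functions agree on $\mathcal U$, so the two runs coincide. By (13), the output satisfies $\|\nabla\varphi(\hat x)\|\ge2\epsilon$.

This argument applies to every algorithm with at most $M$ queries and at most $TN$ rounds. Since
$$TN\ge c\,\frac\Delta{\epsilon^2}\Big(\frac{\sqrt{p/\ell}}{\epsilon^2}\Big)^{q/2}=c\,\Delta\,(p/\ell)^{q/4}\,\epsilon^{-q-2},$$
the theorem follows. ∎
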